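\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}
\usepackage[linesnumbered,algoruled,vlined]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}

\begin{document}
\title{Deterministic Linear Time Algorithms for Submodular Maximization
Under a $p$-System and $d$ Knapsacks, for Fixed $p$ and $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The greedy algorithm is $1/(p+1)$-approximate for maximizing a monotone submodular function over a $p$-system, and its threshold implementation spends $\Theta_\varepsilon(\log n)$ queries per element. We show that this logarithm is unnecessary. For every integer $p\ge1$ we give a deterministic $\frac{1-\varepsilon}{p+1}$-approximate algorithm that makes $O(\frac n\varepsilon\log\frac p\varepsilon)$ value queries, some on infeasible sets, and at most $3n$ independence queries. With $d$ additional knapsack constraints, the method achieves ratio $(1-\varepsilon)/(p+d+1+\frac d{p+1})$ for monotone objectives and $(1-\varepsilon)/(p+d+2+\frac{2d+1}p)$ for non-negative non-monotone objectives. These algorithms are also deterministic, and they run in $O(n)$ time for fixed $p$, $d$ and $\varepsilon$. Finally, we prove that for large $p$ the non-monotone problem is strictly harder than the monotone one: ratio $1/(p+\frac98-O(1/p))$ cannot be beaten without exponentially many queries.
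\end{abstract}

\section{Introduction}
Let $E$ be a set of $n$ elements. A function $f:2^E\to\mathbb R_{\ge0}$ is \emph{submodular} if the marginal value $f(e\mid S)=f(S+e)-f(S)$ of an element $e\notin S$ never increases as $S$ grows. It is \emph{monotone} if all marginal values are non-negative. A non-empty down-closed family $\I$ of \emph{independent} subsets of $E$ is a \emph{$p$-system} if, for every $X\subseteq E$, the sizes of the maximal independent subsets of $X$ differ by a factor of at most $p$. Matchings and intersections of matroids are examples. For monotone objectives, the greedy algorithm has ratio $1/(p+1)$ on every $p$-system~\cite{FNW78,CCPV11}, and no algorithm with polynomially many queries beats $1-e^{-1/p}\le1/(p+\frac12)$ by a constant~\cite{FHK17}.

Badanidiyuru and Vondr\'ak~\cite{BV14} made greedy nearly linear by scanning the elements against $O(\varepsilon^{-1}\log(n/\varepsilon))$ decreasing thresholds. Li~\cite{Li18} asked how good a solution can be found in linear or nearly linear time. He showed that $O_\varepsilon(\log\log n)$ queries per element suffice for a knapsack and for constantly many binary packing constraints. Algorithms with $O_\varepsilon(n)$ queries followed for a cardinality constraint~\cite{Kuh21,LFKK22} and for a knapsack~\cite{LFKK22}. For the most general constraint in these papers, a $p$-system with $d$ knapsacks, the factor $\log n$ has remained~\cite{Li18,LFKK22,FHK23}, even when $d=0$.

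The difficulty is that a $p$-system has no single scale. Under a cardinality constraint $k$, only thresholds near $1/k$ times the optimum matter. Under a $p$-system, each of $\Theta(\log n)$ scales may carry an equal share of the optimum. Meanwhile the marginal value of an element may stay just below the falling threshold, so that it is evaluated again at every scale. Fo m $p$-matchoids one can use exchanges instead of thresholds~\cite{HTW20}, but a general $p$-system has no exchange property. One can also keep a separate solution for each scale, but this loses a factor of $O(p^2\log p)$~\cite{HKFK20}, and a loss of $\Omega(p^2)$ is unavoidable for a natural class of single-pass algorithms with small memory~\cite{BFLS26}. We therefore ask: \emph{can a deterministic algorithm match the greedy ratio on $p$-systems with a constant number of queries per element?} Theorem~\ref{thm:main} shows that it can, for fixed $p$ and up to a factor of $1-\varepsilon$.

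\subsection{Results Overview}
Throughout, $p\ge1$ is an integer known to the algorithm and $0<\varepsilon\le\frac12$. We access $f$ through a value oracle, which accepts infeasible sets as well, and $\I$ through an independence oracle.

\paragraph{A $p$-system constraint.} Our main result is proved in Sections~\ref{sec:caps} and~\ref{sec:knap}.

\begin{theorem}\label{thm:main}
There is a deterministic $\frac{1-\varepsilon}{p+1}$-approximate algorithm for maximizing a non-negative monotone submodular function over a $p$-system that makes $O(\frac n\varepsilon\log\frac p\varepsilon)$ value queries and at most $3n$ independence queries.
\end{theorem}

To our knowledge, no deterministic algorithm with linearly many queries was known to have ratio $\Omega(1/p)$ on general $p$-systems. The dependence on $n$ is optimal. If $f(S)=|S|$ and $\I=\{\varnothing,\{e\}\}$ for an unknown element $e$, then a deterministic algorithm needs $n-1$ independence queries to obtain any positive ratio.

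\paragraph{Intersection of $p$-system and $d$-knapsack constraints.} Put $L=\log\frac{p+d}\varepsilon$. The next two theorems are proved in Section~\ref{sec:knap} and allow $d=0$.

\begin{theorem}\label{thm:knap}
For a non-negative monotone submodular function, a $p$-system and $d$ knapsack constraints, there is a deterministic algorithm with ratio $(1-\varepsilon)/(p+d+1+\frac{d}{p+1})$ that makes $O(n\varepsilon^{-1}L^2)$ queries.
\end{theorem}

\begin{theorem}\label{thm:nonmon}
For a non-negative submodular function, a $p$-system and $d$ knapsack constraints, there is a deterministic algorithm with ratio $(1-\varepsilon)/(p+d+2+\frac{2d+1}{p})$ that makes $O(np^2(p+d)\varepsilon^{-4}L^3)$ queries.
\end{theorem}

Table~\ref{tab} compares these bounds with earlier work. The coefficient of $d$ in Theorem~\ref{thm:knap} is $1+\frac1{p+1}$, where~\cite{Li18} has $\frac74$. For $d=0$, Theorem~\ref{thm:nonmon} matches the ratio $p/(p+1)^2$ that a randomized algorithm attains on the narrower class of $p$-extendible systems~\cite{FHK17}. For fixed $p$, $d$ and $\varepsilon$, the algorithms of all three theorems also run in $O(n)$ time (Appendix~\ref{app:time}).

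\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Objective} & \textbf{Reference} & \textbf{Inverse of the ratio} & \textbf{Queries}\\ \hline\hline
Monotone & \cite{BV14} & $p+2d+1$ & $O(n\log^2n)$\\
& \cite{Li18,LFKK22} & $p+\frac74d+1$ & $\tilde O(n)$\\
& \cite{LFKK22} & $p+\frac{13}9d+1.5556$ & $\tilde O(n^2)$\\
& Theorems~\ref{thm:main}, \ref{thm:knap} & $p+d+1+\frac d{p+1}$ & $O(n)$\\ \hline
Non-monotone & \cite{Li18} & $(1+\frac1p)(2p+\frac74d+1)$ & polynomial\\
& \cite{FHK23} & $p+2d+O(\sqrt{p+d})$ & $\tilde O(n)$\\
& \cite{Agg26} (randomized, $d=0$) & $p+(1+o(1))\ln p$ & polynomial\\
& Theorem~\ref{thm:nonmon} & $p+d+2+\frac{2d+1}p$ & $O(n)$\\ \hline
\end{tabular}
\caption{A $p$-system with $d$ knapsacks. Query bounds are for fixed $p$, $d$ and $\varepsilon$, and $\tilde O$ hides powers of $\log n$. Factors $1+\varepsilon$ are omitted.}\label{tab}
\end{table}

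\paragraph{Binary packing constraints.} If the cost vectors take few distinct values, the ratio need not depend on the number of constraints (Section~\ref{sec:pack}).

\begin{theorem}\label{thm:pack}
Let $\mathbf A$ be a non-negative matrix with $\nu$ distinct columns, and let $\mathbf b\ge0$. There is a deterministic $\frac{1-\varepsilon}{p+2}$-approximate algorithm for maximizing a non-negative monotone submodular function over the sets $S$ of a $p$-system that satisfy $\mathbf A\mathbf 1_S\le\mathbf b$. It makes $(O(\nu/\varepsilon))^{\nu}\cdot\frac n\varepsilon\log\frac p\varepsilon$ queries.
\end{theorem}

A binary matrix with $d$ rows has $\nu\le2^d$. The corresponding result of~\cite{Li18} has ratio $\frac12-\varepsilon$, has no $p$-system constraint, and makes $O_\varepsilon(n\log\log n)$ queries.

\paragraph{A lower bound.} Some gap between Theorems~\ref{thm:main} and~\ref{thm:nonmon} is necessary (Section~\ref{sec:lower}).

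\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $p_0$ such that the following holds for every integer $p\ge p_0$. Every randomized algorithm with expected ratio $1/(p+\frac98-\frac Cp)$ for maximizing a non-negative submodular function over a $p$-system makes $2^{\Omega_p(n)}$ queries in the worst case, for infinitely many $n$.
\end{theorem}

The previous offline bound on the inverse ratio was $p+\frac12+o(1)$~\cite{FHK17}. We do not determine the exact additive constant, which lies between $\frac98$ and $2$. We also do not know whether the factor $\log p$ in Theorem~\ref{thm:main} is needed.

\paragraph{Notation.} The knapsack constraints are $c_j(S)\le1$ for $j\in[d]$, with non-negative costs, and $c=\sum_jc_j$. A function $x$ on elements is extended to sets by $x(S)=\sum_{e\in S}x(e)$. A set is \emph{feasible} if it is independent and satisfies all knapsack constraints. Let $O$ be an optimal feasible set and $\opt=f(O)$. Using $n$ independence queries, we first delete all elements that are infeasible as singletons. Let $\Delta=\max_ef(\{e\})\le\opt$. If no element remains or $f(\varnothing)=\Delta=0$, then $\varnothing$ is optimal. So we assume $\opt>0$.

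An independent set $A$ \emph{spans} $e$ if $e\in A$ or $A+e\notin\I$. In that case every independent superset of $A$ also spans $e$. The following fact restates the definition of a $p$-system, since $A$ spans all of $B$ exactly when it is a maximal independent subset of $A\cup B$.

\begin{fact}\label{fact:span}
A non-empty down-closed family $\I$ is a $p$-system if and only if $|B|\le p|A|$ for all $A,B\in\I$ such that $A$ spans every element of $B$.
\end{fact}

\begin{lemma}[{\cite[Lemma 2.2]{BFNS14}}]\label{lem:sample}
If $f$ is non-negative and submodular, and a random set $X$ contains each element with probability at most $x$, then $\mathbb E f(X\cup O)\ge(1-x)f(O)$.
\end{lemma}

\section{A Threshold Algorithm with Few Queries per Element}\label{sec:caps}

\paragraph{Overview of the two subroutines.} Algorithm~\ref{alg:caps} scans the elements once and assigns each a \emph{cap} $u(e)$. Algorithm~\ref{alg:run} is a decreasing threshold algorithm that examines $e$ only at thresholds between $\eta u(e)$ and $u(e)$, for a constant $\eta$. Stopping at $\eta u(e)$ is harmless because $u(O)$ is at most a constant times $\opt$.

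Starting only at $u(e)$ needs an explanation, since the marginal value of $e$ with respect to the solution $S$ may be far larger than its cap. The caps bound marginal values with respect to auxiliary sets $Z_1,\dots,Z_M$. We will therefore analyze $S\cup Z_i$, and we must show that $Z_i$ adds little to $S$. This can fail for a single auxiliary set, since $S$ may span all of it. But our $M$ sets \emph{share} one independent set at each scale, so Fact~\ref{fact:span} limits the part of their union that $S$ spans. On average, each $Z_i$ bears only a $1/M$ share of this loss.

Keeping one independent set per scale goes back to~\cite{CS14,HKFK20}. Growing several disjoint sets at once is used in~\cite{BFG19,FHK23}, and comparing an element's density with the value collected so far is used in~\cite{LFKK22}. What is new here is the use of the auxiliary sets to justify the caps.

Set $\delta=\varepsilon/24$. Let $\ell$ be the least positive integer for which
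\begin{equation}\label{eq:param}
M=\lceil12(\ell+1)/\delta\rceil\quad\text{satisfies}\quad 2^\ell\ge30p(2p+d)M/\delta,
\end{equation}
and put $\eta=2^{-\ell}$. Then $\ell=O(L)$.

\subsection{Computing the caps in one scan}

\begin{algorithm}[H]
\small
\caption{Computing the Caps}\label{alg:caps}
$Z_1,\dots,Z_M\leftarrow\varnothing$, \ $T_k\leftarrow\varnothing$ for all $k\in\mathbb Z$, \ $W\leftarrow0$\;
\For{$e\in E$}{
$i\leftarrow\argmax_{i'\in[M]}f(e\mid Z_{i'})$, \ $u(e)\leftarrow f(e\mid Z_i)$\;
\lIf{$u(e)\le\delta\Delta/n$}{$u(e)\leftarrow0$}
\ElseIf{$u(e)\ge c(e)W$ and $T_k+e\in\I$, where $k=\lfloor\log_2u(e)\rfloor$}{
$T_k\leftarrow T_k+e$, \ $Z_i\leftarrow Z_i+e$, \ $W\leftarrow W+u(e)$\;}
}
\Return $u$ and $W$\;
\end{algorithm}

\medskip
The algorithm makes $O(Mn)$ value queries and at most $n$ independence queries. From now on $Z_i$, $T_k$ and $W$ denote their final values. Let $T=\bigcup_kT_k=\bigcup_iZ_i$, so that $W=u(T)$. For $e\in T$, let $W_e$ be the value of $W$ just before $e$ was added, so that $c(e)W_e\le u(e)$. Submodularity gives
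\begin{equation}\label{eq:basic}
0\le u(e)\le f(\{e\})\le\opt\quad(e\in E),\qquad f(X)\ge u(X)\quad(X\subseteq Z_i).
\end{equation}

\begin{lemma}\label{lem:width}
We have $u(O)\le(2p+d)W$ and $W\le10pM\cdot\opt$. Moreover, $T$ can be partitioned into sets $Y,X_1,\dots,X_\ell$ with $u(Y)\le(\ell+2)\opt$ and $c(X_h)\le1$ for all $h$.
\end{lemma}
\begin{proof}
The elements of $O$ that fail the test $u(e)\ge c(e)W$ have total cap at most $c(O)W\le dW$. Every other element of $O$ with $2^k\le u(e)<2^{k+1}$ is spanned by $T_k$. By Fact~\ref{fact:span}, these elements have total cap at most $2^{k+1}p|T_k|\le2p\,u(T_k)$. Summing over $k$ proves the first bound.

For the second bound assume $W>0$. Let $e^*$ be the last element of $T$ with $W_{e^*}<W/2$, and let $T'$ consist of the later elements of $T$. Then $W/2-\opt\le u(T')\le W/2$. Every $e\in T'$ has $c(e)\le2u(e)/W$, so $c(T')\le1$. Build an independent set $B\subseteq T'$ greedily in non-increasing order of $u$. The set $B_k=\{e\in B:u(e)\ge2^k\}$ spans the independent set $T'\cap T_k$. Hence
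\[
u(T')\le\sum_k2^{k+1}p|B_k|=2p\sum_{e\in B}\ \sum_{k:\,2^k\le u(e)}2^k\le4p\,u(B).
\]
Each set $B\cap Z_i$ is feasible, so $u(B)\le M\cdot\opt$ by~\eqref{eq:basic}. Thus $W\le(8pM+2)\opt\le10pM\cdot\opt$.

Finally, $W\le2^\ell\opt$ by~\eqref{eq:param}. The elements with $W_e<\opt$ have total cap at most $2\opt$, and we put them in $Y$. For $h\in[\ell]$, consider the elements with $2^{h-1}\opt\le W_e<2^h\opt$. Put the last one in $Y$ and the others in $X_h$. Then $u(X_h)\le2^{h-1}\opt$, and therefore $c(X_h)\le1$.
\end{proof}

By~\eqref{eq:param} and Lemma~\ref{lem:width},
\begin{equation}\label{eq:eta}
3\eta\,u(O)\le\delta\,\opt\qquad\text{and}\qquad3\eta W\le\delta\,\opt.
\end{equation}
For $e\notin S$, define the \emph{capped marginal value} $g_S(e)=\max\{0,\min\{u(e),f(e\mid S)\}\}$. The next lemma shows that it is enough to control these values. The elements of $T$ enter it with weight only $1/M$.

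\begin{lemma}\label{lem:capped}
For every $S\subseteq E$,
\[
\frac1M\sum_{i=1}^Mf(S\cup Z_i\cup O)\le f(S)+g_S(O\setminus S)+\frac1Mg_S(T\setminus S)+\delta\,\opt.
\]
\end{lemma}
\begin{proof}
Fix $i$. Add to $S$ the elements of $Z_i\setminus S$ in their order of insertion, and then the remaining elements of $O$. When $e\in Z_i\setminus S$ is added, the current set contains $S$ and all earlier elements of $Z_i$. So the gain is at most $g_S(e)$. When a remaining $e\in O$ is added, the current set contains $S\cup Z_i$. Since $f(e\mid Z_i)\le u(e)+\delta\Delta/n$, the gain is at most $g_S(e)+\delta\Delta/n$. Now average over $i$, using that the sets $Z_i$ partition $T$.
\end{proof}

\begin{corollary}\label{cor:estimate}
The number $\Lambda=f(\varnothing)+W$ satisfies $\Lambda/(11pM)\le\opt\le2(2p+d+1)\Lambda$.
\end{corollary}
\begin{proof}
The first bound follows from Lemma~\ref{lem:width}. For the second, apply Lemma~\ref{lem:capped} with $S=\varnothing$. The left side is at least $(1-1/M)\opt$ by Lemma~\ref{lem:sample}. The right side is at most $(2p+d+1)\Lambda+\delta\,\opt$.
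\end{proof}

\subsection{The capped threshold algorithm and its analysis}
Algorithm~\ref{alg:run} takes a price $\theta\ge0$ per unit of cost and a price $\pi(e)\ge0$ for each element. Neither price plays a role in Theorem~\ref{thm:main}.

\medskip
\begin{algorithm}[H]
\small
\caption{Capped Threshold Algorithm $(\theta,\pi)$}\label{alg:run}
$S\leftarrow\varnothing$; the elements with $u(e)>0$ are \emph{live}\;
\For{each integer power $\tau$ of $1+\delta$ in $[\eta\delta\Delta/n,\Delta]$, in decreasing order}{
\For{each live $e$ with $\eta u(e)\le\tau\le u(e)$}{
\If{$\min\{u(e),f(e\mid S)\}-\theta c(e)-\pi(e)\ge\tau$}{
$e$ \emph{passes} at $\tau$ and is no longer live\;
\lIf{$S+e$ is feasible}{$S\leftarrow S+e$}}}}
\Return $S$\;
\end{algorithm}

\medskip
Each element is examined at $O(\ell/\delta)$ thresholds and passes at most once. A run therefore makes $O(n\ell/\delta)$ value queries and at most $n$ independence queries.

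Call $e$ \emph{skipped} if, when it passes, $S+e$ is independent but violates a knapsack constraint. Let $\beta(e)=\tau$ if $e$ passes at $\tau$ and is not skipped, and let $\beta(e)=0$ in all other cases.

\begin{lemma}\label{lem:run}
The output $S$ of Algorithm~\ref{alg:run} has the following properties.
\begin{enumerate}
\item[(a)] $\beta(S)+\theta c(S)+\pi(S)\le f(S)$.
\item[(b)] If $e\notin S$ is not skipped, then $g_S(e)\le\theta c(e)+\pi(e)+(1+\delta)\beta(e)+2\eta u(e)$.
\item[(c)] $\beta(O)\le p\,\beta(S)$ and $\beta(T)\le4(\ell+1)p\,\beta(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the sum of the tests passed by the elements of $S$.

For (b) assume $u(e)>0$. Call the left side of the test the \emph{score} of $e$. The score never increases during the run, and it is at most $u(e)$. Suppose $e$ passes at $\tau$. Then either it failed at $(1+\delta)\tau$, or $(1+\delta)\tau>u(e)$. In both cases its final score is below $(1+\delta)\beta(e)$. If $e$ never passes, then it fails at a threshold below $(1+\delta)\eta u(e)\le2\eta u(e)$. This proves (b).

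For (c), let $x>0$ and $S_x=\{e\in S:\beta(e)\ge x\}$. This is the solution after all thresholds $\tau\ge x$ have been processed, so it spans every element with $\beta(e)\ge x$. Hence at most $p|S_x|$ elements of $O$ have $\beta(e)\ge x$. Integrating over $x$ gives the first bound.

An element with $2^j\le\beta(e)<2^{j+1}$ has $2^j\le u(e)<2^{j+\ell+1}$. If it belongs to $T$, it therefore lies in one of the $\ell+1$ independent sets $T_j,\dots,T_{j+\ell}$. Each of these contains at most $p|S_{2^j}|$ such elements. Consequently
\[
\beta(T)\le\sum_j2^{j+1}(\ell+1)p|S_{2^j}|\le4(\ell+1)p\,\beta(S).\qedhere
\]
\end{proof}

\section{Intersection of $p$-System and $d$-Knapsack Constraints}\label{sec:knap}

\paragraph{Overview of the algorithm.} A \emph{trial} tries to find a feasible set of value at least a target $\lambda$. It runs Algorithm~\ref{alg:run} for $R$ rounds with the same caps. Let $q=1/(p+1)$. We use
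\[
R=1\ \text{ if $f$ is monotone},\qquad R=\Big\lceil\frac1\delta\Big(1+\frac1{\eta q}\Big)\Big\rceil\ \text{ otherwise}.
\]
The element prices ensure that no element is used in much more than a $q$ fraction of the rounds. They are updated by projected online gradient descent~\cite{Zin03}. The step size for $e$ is proportional to $u(e)$, so the error depends on $u(O)$ and $W$ but not on $n$. A binary search finds a good target.

\medskip
\begin{algorithm}[H]
\small
\caption{Trial$(\lambda)$}\label{alg:trial}
$\theta\leftarrow(1+q)\lambda$, \ $z_1(e)\leftarrow0$ for all $e$\;
\For{$t=1,\dots,R$}{
$\pi_t(e)\leftarrow\eta q\,u(e)z_t(e)$ for all $e$\;
$S_t\leftarrow$ output of Algorithm~\ref{alg:run} with prices $(\theta,\pi_t)$\;
$z_{t+1}(e)\leftarrow\max\{0,\,z_t(e)+\mathbf 1[e\in S_t]-q\}$ for all $e$\;}
\Return the best set among $S_1,\dots,S_R$ and the singletons\;
\end{algorithm}

\medskip
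The trial \emph{succeeds} if its output has value at least $\lambda$, and otherwise it \emph{fails}. We write $\mathbb E_t$ for the average over $t\in[R]$ and $\mathbb E_i$ for the average over $i\in[M]$.

\begin{lemma}\label{lem:price}
Every element belongs to at most $qR+1+1/(\eta q)$ of the sets $S_t$. For every $X\subseteq E$,
\[
\mathbb E_t\,\pi_t(X\setminus S_t)\le p\,\mathbb E_t\,\pi_t(S_t)+\eta u(X).
\]
\end{lemma}
\begin{proof}
Fix $e$, and write $x_t=\mathbf 1[e\in S_t]$ and $z_t=z_t(e)$. The element can pass only if $\pi_t(e)<u(e)$, which requires $z_t<1/(\eta q)$. Hence $z_t\le1+1/(\eta q)$ for all $t$. Summing $z_{t+1}\ge z_t+x_t-q$ proves the first claim.

Next, $z_{t+1}^2\le z_t^2+2z_t(x_t-q)+1$ and $z_1=0$, so $\sum_tz_t(q-x_t)\le R/2$. Since $(1-x_t)-px_t=(q-x_t)/q$, we get
\[
\sum_t\pi_t(e)\big[(1-x_t)-px_t\big]=\eta u(e)\sum_tz_t(q-x_t)\le\eta u(e)R.
\]
Sum over $e\in X$ and use $\pi_t(X\cap S_t)\le\pi_t(S_t)$.
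\end{proof}

The next lemma pays for the skipped elements with the cost that the solution has already spent.

\begin{lemma}\label{lem:skip}
Consider a round of a failed trial, with output $S$ and element prices $\pi$. If $c_j(X)\le1$ for all $j$, then
\[
g_S(X\setminus S)\le\theta c(X)+p\,\theta c(S)+\pi(X\setminus S)+(1+\delta)\beta(X)+2\eta u(X).
\]
\end{lemma}
\begin{proof}
Let $K$ be the set of skipped elements of $X$. By Lemma~\ref{lem:run}(b) and $g_S\le u$, it suffices to show that $u(K)-\theta c(K)\le p\,\theta c(S)$.

The trial failed, so $u(e)\le f(\{e\})<\lambda$ for all $e$. Also $\theta c(S)\le f(S)<\lambda$ by Lemma~\ref{lem:run}(a). Put $y_j=c_j(S)$. Then $\theta y_j<\lambda$, that is, $y_j<\frac{p+1}{p+2}$. Assign each $e\in K$ to a constraint $j$ that it violated. Then $c_j(e)>1-y_j>\frac1{p+2}$, so at most $p+1$ elements are assigned to $j$. Each of them satisfies
\[
u(e)-\theta c(e)\le\lambda-\theta(1-y_j)=\theta y_j-q\lambda\le(1-q)\theta y_j.
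\]
Together they contribute at most $(p+1)(1-q)\theta y_j=p\,\theta y_j$. Now sum over $j$.
\end{proof}

Let $\rho=p+1+(1+q)d$.

\begin{proposition}\label{prop:fail}
If $\lambda\le q\cdot\opt$ and the trial with target $\lambda$ fails, then
\[
\mathbb E_t\mathbb E_i\,f(S_t\cup Z_i\cup O)<\rho\lambda+4\delta\,\opt.
\]
\end{proposition}
\begin{proof}
We bound the terms in Lemma~\ref{lem:capped}. Write $\beta_t$ for the function $\beta$ of round $t$. By Lemma~\ref{lem:run}(a),
\[
\beta_t(S_t)+\theta c(S_t)+\pi_t(S_t)\le f(S_t)<\lambda,
\]
and by assumption $p\lambda\le\opt$.

Apply Lemma~\ref{lem:skip} to $O$, then Lemmas~\ref{lem:run}(c) and~\ref{lem:price}, and finally~\eqref{eq:eta}. This gives
\begin{align*}
\mathbb E_t\,g_{S_t}(O\setminus S_t)
&\le\theta d+p\,\mathbb E_t\big[\theta c(S_t)+\pi_t(S_t)+(1+\delta)\beta_t(S_t)\big]+3\eta u(O)\\
&\le\theta d+p\lambda+2\delta\,\opt.
\end{align*}

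For $T$, use the partition of Lemma~\ref{lem:width} and apply Lemma~\ref{lem:skip} to each $X_h$. We have $\theta c(X_h)+p\,\theta c(S_t)\le(p+2)\lambda\le2\opt$. Therefore
\[
g_{S_t}(T\setminus S_t)\le(\ell+2)\opt+2\ell\,\opt+\pi_t(T\setminus S_t)+2\beta_t(T)+2\eta W.
\]
Lemma~\ref{lem:run}(c) gives $2\beta_t(T)\le8(\ell+1)\opt$. Lemma~\ref{lem:price} gives $\mathbb E_t\pi_t(T\setminus S_t)\le\opt+\eta W$. By~\eqref{eq:eta} and~\eqref{eq:param},
\[
\mathbb E_t\,g_{S_t}(T\setminus S_t)\le(11\ell+12)\opt\le\delta M\cdot\opt.
\]

Substituting both bounds in Lemma~\ref{lem:capped}, the left side of the claim is less than $\lambda+\theta d+p\lambda+4\delta\,\opt$. This equals $\rho\lambda+4\delta\,\opt$.
\end{proof}

\begin{proposition}\label{prop:search}
Let $\frac12\le\kappa\le1$, and suppose that every trial satisfies
\begin{equation}\label{eq:kappa}
\mathbb E_t\mathbb E_i\,f(S_t\cup Z_i\cup O)\ge(\kappa-2\delta)\opt.
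\end{equation}
Then $O(\ell)$ trials find a feasible set of value at least $(1-\varepsilon)\kappa\cdot\opt/\rho$. If $d=0$, one trial suffices.
\end{proposition}
\begin{proof}
Let $\lambda^*=(\kappa-6\delta)\opt/\rho$, so that $\opt/(4\rho)\le\lambda^*\le q\cdot\opt$. By Proposition~\ref{prop:fail} and~\eqref{eq:kappa}, every trial with $\lambda\le\lambda^*$ succeeds. If $d=0$, the output does not depend on $\lambda$, so the output of any one trial has value at least $\lambda^*$.

In general, let $\lambda_j=(1+\delta)^j\Lambda/(44pM\rho)$, and let $J$ be the least index with $\lambda_J>2(2p+d+1)\Lambda$. Then $J=O(\ell/\delta)$. By Corollary~\ref{cor:estimate}, $\lambda_0\le\lambda^*$ and $\lambda_J>\opt$. So the trial at $\lambda_0$ succeeds and the trial at $\lambda_J$ fails. Binary search, which maintains a successful lower end and a failed upper end, uses $O(\log J)=O(\ell)$ trials to find a success at some $\lambda_j$ and a failure at $\lambda_{j+1}$. The failure implies $\lambda_{j+1}>\lambda^*$. Hence the successful trial returns value at least
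\[
\frac{\lambda^*}{1+\delta}\ge(1-\delta)(1-12\delta)\frac{\kappa\cdot\opt}\rho\ge(1-\varepsilon)\frac{\kappa\cdot\opt}\rho.\qedhere
\]
\end{proof}

\subsection{Monotone Submodular Maximization}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:knap}]
Monotonicity gives~\eqref{eq:kappa} with $\kappa=1$. So Proposition~\ref{prop:search} yields ratio $(1-\varepsilon)/\rho$, where $\rho=p+d+1+\frac d{p+1}$. Algorithm~\ref{alg:caps} and each trial make $O(n\ell/\delta)$ value queries and at most $n$ independence queries. The $O(\ell)$ trials therefore make $O(n\varepsilon^{-1}L^2)$ queries in total.

If $d=0$, we only delete infeasible singletons, run Algorithm~\ref{alg:caps} once and run Algorithm~\ref{alg:run} once. This takes $O(\frac n\varepsilon\log\frac p\varepsilon)$ value queries and at most $3n$ independence queries.
\end{proof}

\subsection{Non-Monotone Submodular Maximization}
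\begin{proof}[Proof of Theorem~\ref{thm:nonmon}]
Choose $t$ and $i$ uniformly at random. By Lemma~\ref{lem:price} and the choice of $R$, an element lies in $S_t$ with probability at most $q+\delta$. It lies in $Z_i$ with probability at most $1/M\le\delta$. Lemma~\ref{lem:sample} therefore gives~\eqref{eq:kappa} with $\kappa=1-q=\frac p{p+1}$. The randomness is used only in this analysis. Proposition~\ref{prop:search} yields the stated ratio, because
\[
\frac\rho\kappa=\frac{(p+1)^2+(p+2)d}{p}=p+d+2+\frac{2d+1}p.
\]
By the minimality of $\ell$ we have $1/\eta=O(p(p+d)\ell/\delta^2)$, and hence $R=O(p^2(p+d)\ell/\delta^3)$. There are $O(\ell)$ trials, each with $R$ rounds of $O(n\ell/\delta)$ queries.
\end{proof}

\section{Binary Packing Constraints}\label{sec:pack}
We replace the packing constraints by a quota for each distinct column, and show that few choices of quotas need to be tried.

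\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Put $\gamma=\varepsilon/3$. Let $\mathbf a_1,\dots,\mathbf a_\nu$ be the distinct columns, let $E_s$ be the set of elements with column $\mathbf a_s$, and let $k_s=|O\cap E_s|$. Guess the indices with $k_s\le1/\gamma$ and the values $k_s$ for these indices. Use these values as their quotas, and subtract their total cost from $\mathbf b$ to obtain $\mathbf b'$.

For each remaining index, let $K_s\le n$ be the largest integer with $K_s\mathbf a_s\le\mathbf b'$. Then $k_s\le K_s$. Guess the number $x_s$ obtained by rounding $(1-\gamma)k_s$ up to a multiple of $\gamma K_s/\nu$. Summing over the remaining indices,
\[
\sum_sx_s\mathbf a_s\le(1-\gamma)\mathbf b'+\gamma\mathbf b'=\mathbf b'.
\]
Use the quota $\lfloor x_s\rfloor\ge(1-2\gamma)k_s$. There are $(O(\nu/\varepsilon))^\nu$ guesses in total. We discard those whose quotas exceed the budgets.

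Consider the correct guess. If $O\cap E_s$ exceeds its quota, keep a uniformly random subset whose size is the quota. The resulting set $O'\subseteq O$ contains each element of $O$ with probability at least $1-2\gamma$. Fix an order on $O$. Submodularity gives $f(O')\ge f(\varnothing)+\sum_{e\in O'}f(e\mid\{e'\in O:e'<e\})$, so $\mathbb Ef(O')\ge(1-2\gamma)\opt$.

The quotas define a partition matroid, and its intersection with $\I$ is a $(p+1)$-system. Indeed, if $A$ spans $B$ in the intersection, then $A$ spans each element of $B$ either in $\I$ or in the matroid. By Fact~\ref{fact:span}, at most $p|A|$ elements are of the first kind and at most $|A|$ are of the second. Apply Theorem~\ref{thm:main} with accuracy $\gamma$ to every guess and return the best set.
\end{proof}

\section{A Lower Bound for Non-Monotone Objectives}\label{sec:lower}

\paragraph{Overview of the construction.} The ground set consists of many groups, and the objective is concave in the number of elements taken from a group. The $p$-system forces these numbers to be uneven unless the algorithm finds a hidden optimum. The uneven profile is modeled on the triangular instances of online matching and allocation~\cite{KVV90,KPV13}. Hidden optima were used for $p$-systems in~\cite{BV14,FHK17}. The objective in each group combines cuts with directed hyperedges, as in~\cite{OGV11}. In this section $p$ is large and all $O(\cdot)$ constants are absolute.

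\subsection{The objective in one group}
Let $X$ consist of four \emph{heads} $a_r,a'_r$ and $2p$ \emph{tails} $b_{r,j}$, where $r\in\{1,2\}$ and $j\in[p]$. Identifying each element with its indicator variable, define
\[
\varphi=\frac13\Big(|a_1-a_2|+|a'_1-a'_2|+\sum_{r=1}^2\Big(1-\frac{a_r+a'_r}2\Big)\max_jb_{r,j}\Big).
\]
This function is non-negative and submodular, and it has value $1$ on $Y^*=\{a_2,a'_2,b_{1,1}\}$. It is invariant under swapping the two values of $r$, swapping primed and unprimed heads, and permuting $j$. The orbits of this group are the set of heads and the set of tails. Let $\Phi$ be the multilinear extension of $\varphi$. For $\xi\in[0,1]^X$, let $\bar\xi$ be obtained by averaging $\xi$ within each orbit.

\begin{lemma}\label{lem:gadget}
There are an absolute constant $C_0$ and a non-increasing function $\gamma:[0,\infty)\to(0,1]$ with $\gamma(s)\le1-\frac98(1-\frac1p)s+C_0s^2$ such that $\Phi(\bar\xi)\le G(\|\xi\|_1/3)$ for all $\xi$, where $G(x)=\int_0^x\gamma$.
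\end{lemma}
\begin{proof}
Fix $a,y\ge0$ with $4a+2y=3$. Consider the points with value $sa$ on the heads and $sy/p$ on the tails, whose $\ell_1$-norm is $3s$. Every $\bar\xi$ lies on such a ray. Along the ray, $\Phi$ equals
\[
\psi(s)=\tfrac13\Big(4sa(1-sa)+2(1-sa)\big(1-(1-sy/p)^p\big)\Big).
\]
By submodularity, $\psi$ is concave while the ray is in $[0,1]^X$. Its third derivative there is bounded by an absolute constant. We have $\psi(0)=0$ and $\psi'(0)=1$. Since $4a^2+2ay+y^2\ge\frac34(2a+y)^2=\frac{27}{16}$,
\[
\psi''(0)=-\tfrac23\big(4a^2+2ay+(1-\tfrac1p)y^2\big)\le-\tfrac98\big(1-\tfrac1p\big).
\]
So $\psi'(s)\le1-\frac98(1-\frac1p)s+C_0s^2$ for some absolute $C_0\ge1$, and this quadratic is positive. Let $\gamma(s)$ be its minimum on $[0,s]$. Since $\psi'$ is non-increasing, $\psi'\le\gamma$.
\end{proof}

We use the following smoothing result with accuracy $p^{-3}$. It holds for every non-negative submodular function that is invariant under a permutation group.

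\begin{lemma}[{\cite[Lemmas 3.1 and 3.2]{Von13}}]\label{lem:smooth}
There are $\zeta>0$ and $\hat\Phi:[0,1]^X\to\mathbb R_{\ge0}$ with $|\hat\Phi-\Phi|\le p^{-3}$ such that $\hat\Phi(\xi)=\hat\Phi(\bar\xi)$ whenever $\|\xi-\bar\xi\|_2\le\zeta$. Moreover, replace each element of $X$ by a block of $h$ elements, for any $h$, and let $\xi(S)$ record the fraction of each block that lies in $S$. Then $S\mapsto\hat\Phi(\xi(S))$ is submodular.
\end{lemma}

\subsection{The $p$-system}
Let $m=p^3$ and $h\ge p^3$. The ground set has $m$ groups $E_1,\dots,E_m$. Each group has $4h$ heads and $2ph$ tails, and these are split uniformly at random into blocks of size $h$ indexed by $X$. The algorithm knows the groups and knows which elements are heads, but it does not know the blocks. Define
\[
f(S)=\frac1m\sum_{i=1}^m\hat\Phi\big(\xi(S\cap E_i)\big).
\]
Let $O$ be the union, over all groups, of the blocks indexed by $Y^*$. It has $k=3h$ elements in each group and $N=mk$ elements in total, and $f(O)\ge1-p^{-3}$.

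Let $\alpha(s)=1$ for $0\le s\le2/p^2$, and let $\alpha(s)=(1-s)^{p-1}$ for $2/p^2<s\le1$. Put $\alpha_t=\lceil m\,\alpha((t-1)/k)\rceil$ for $t\in[k]$ and $\alpha_t=0$ for $t>k$. Let $\Psi_t=\alpha_1+\dots+\alpha_t$. For a set $S$, let $N_t(S)=\sum_i\min\{|S\cap E_i|,t\}$. Define
\[
\V=\{S:N_t(S)\le\Psi_t\text{ for all }t\ge1\},\qquad\I=\V\cup2^O.
\]

For $t\le k$ we have $\alpha_t\ge m(1-t/k)^{p-1}$ and $p\Psi_t\ge N(1-(1-t/k)^p)$. Hence
\begin{equation}\label{eq:profile}
\alpha_t(k-t)+p\Psi_t\ge N\qquad(t\in[k]).
\end{equation}
Also $\int_0^1(\alpha(s)-(1-s)^{p-1})\,ds\le2/p^3$. So every set in $\V$ has size at most
\[
\Psi_k\le N\Big(\frac1p+\frac2{p^3}+\frac1k+\frac1m\Big)\le\frac{2N}p.
\]
Finally, if $S\notin\V$ then $\Psi_t<N_t(S)\le mt$ for some $t$. This forces $t-1>2k/p^2$, and so
\begin{equation}\label{eq:large}
|S|-1\ge\Psi_t\ge2N/p^2\qquad(S\notin\V).
\end{equation}

\begin{proposition}
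$\I$ is a $p$-system.
\end{proposition}
\begin{proof}
The family is down-closed. Let $A,B\in\I$, where $A$ spans every element of $B$, and assume $B\not\subseteq A$. We check that $|B|\le p|A|$. By~\eqref{eq:large}, $|A|\ge2N/p^2$, which settles the case $B\in\V$.

Now let $B\subseteq O$. Then $A\not\subseteq O$, since otherwise $A$ could be extended within $O$. So $A\in\V$. Write $n_i=|A\cap E_i|$. For each $e\in(B\setminus A)\cap E_i$ there is an integer $t_e>n_i$ with $N_{t_e}(A)=\Psi_{t_e}$. Let $t$ be the largest $t_e$. If $t>k$, then $p|A|\ge p\Psi_k\ge N\ge|B|$ by~\eqref{eq:profile}.

Otherwise, let $w$ be the number of groups with $n_i\ge t$. Then $w=N_t(A)-N_{t-1}(A)\ge\alpha_t$. In these groups $B$ is contained in $A$, and together they contain $wt+|A|-\Psi_t$ elements of $A$. Using~\eqref{eq:profile},
\[
|B|\le(m-w)k+wt+|A|-\Psi_t\le p\Psi_t+|A|-\Psi_t\le p|A|.\qedhere
\]
\end{proof}

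\subsection{Proof of Theorem~\ref{thm:lower}}
Let $f_0(S)=\frac1m\sum_i\hat\Phi\big(\overline{\xi(S\cap E_i)}\big)$. Neither $f_0$ nor $\V$ depends on the blocks.

We first bound $f_0$ on $\V$. Let $S\in\V$ and $D_t=G(t/k)-G((t-1)/k)$. The numbers $D_t$ are non-negative and non-increasing. Summation by parts gives
\[
\sum_iG(|S\cap E_i|/k)=\sum_t\big(N_t(S)-N_{t-1}(S)\big)D_t\le\sum_t\alpha_tD_t.
\]
Since $\|\xi(S\cap E_i)\|_1/3=|S\cap E_i|/k$, Lemmas~\ref{lem:gadget} and~\ref{lem:smooth} imply
\begin{align*}
f_0(S)&\le\int_0^1\alpha(s)\gamma(s)\,ds+\frac1k+\frac1m+\frac1{p^3}\\
&\le\int_0^1(1-s)^{p-1}\Big(1-\frac98\Big(1-\frac1p\Big)s+C_0s^2\Big)ds+O(p^{-3})
=\frac1p-\frac9{8p^2}+O(p^{-3}).
\end{align*}

Now fix any set $S$. By Hoeffding's inequality for sampling without replacement and Lemma~\ref{lem:smooth}, we have $f(S)=f_0(S)$ except with probability $2^{-\Omega_p(h)}$. If $S\notin\V$, then $S\subseteq O$ with probability at most $2^{-|S|}$, because $O$ contains a uniformly random half of the heads and a smaller fraction of the tails of each group. By~\eqref{eq:large}, this probability is also $2^{-\Omega_p(h)}$.

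Fix the random bits of an algorithm that makes at most $Q$ queries, and run it against $(f_0,\V)$ for at most $Q$ queries. Its queries and its output are then fixed sets. Except with probability $(Q+1)2^{-\Omega_p(h)}$, the oracles $(f,\I)$ agree with $(f_0,\V)$ on all these sets. In that case the run on $(f,\I)$ is the same, and its output lies in $\V$.

We have $f\le2$ and $n=\Theta_p(h)$. So unless $Q=2^{\Omega_p(n)}$, the expected value of the output is at most $\frac1p-\frac9{8p^2}+O(p^{-3})$ for large $h$. Since $f(O)\ge1-p^{-3}$, the ratio on some instance is at most $1/(p+\frac98-O(1/p))$. \qed

\appendix
\section{Supplementary Materials of Sections~\ref{sec:caps} and~\ref{sec:knap}}\label{app:time}
We verify the running time, charging unit time for an oracle call and for an arithmetic operation, including powers, logarithms and floors. Every query concerns a stored set together with at most one more element.

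All positive caps lie in $(\delta\Delta/n,\Delta]$. Algorithm~\ref{alg:caps} therefore uses $O(\log(n/\delta))$ sets $T_k$, which we keep in an array. It takes $O(n(M+d))$ time.

Algorithm~\ref{alg:run} has $O((\ell+\log(n/\delta))/\delta)=O(n\ell/\delta)$ thresholds. We keep one list per threshold and insert each element into the $O(\ell/\delta)$ lists of the thresholds at which it may be examined. We precompute $c(e)$, maintain $f(S)$ and the loads $c_j(S)$, and test the knapsack constraints only when an element passes. A run then takes $O(n(\ell/\delta+d))$ time, and a price update takes $O(n)$ time. The number of runs depends only on $p$, $d$ and $\varepsilon$, so the total time is $O(n)$ when these are fixed.
\end{document}
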